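# General Bounds on Statistical Query Learning via Boosting with Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Aslam and Decatur that weak Statistical Query (SQ) learning can be boosted to strong SQ learning, with all of their bounds on query complexity, tolerance and query space. The proof uses a single boosting loop in which the weight of each example is updated multiplicatively and any weight above 1 is discarded. Adding the updates shows that little weight is discarded on average. Multiplying them shows that much is discarded at every misclassified example. Markov's inequality then bounds the error.

The general upper bounds on SQ learning, and on PAC learning with classification noise, follow. The argument also removes a factor of $\log(1/\varepsilon)$ from the original tolerance bound, and reduces the dependence of the query complexity on the advantage $\gamma$ from $\gamma^{-4}$ to $\gamma^{-2}\log(1/\gamma)$.

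## 1 Introduction

In the Statistical Query model of Kearns (1993), a learner sees approximate probabilities of events in place of the labelled examples of the PAC model (Valiant, 1984). Algorithms which accept this restriction can be made to tolerate classification noise. Their cost is measured by the number of queries they ask, the precision they require, and the richness of the family from which the queries are taken.

Aslam and Decatur (1998) showed that any SQ algorithm with error $\frac12-\gamma$ can be converted into one with error $\varepsilon$ (their Theorem 4). From this they deduced their main result, that every SQ learnable class can be learned with $O(\log^2\frac1\varepsilon)$ queries of tolerance $\Omega(\varepsilon/\log\frac1\varepsilon)$ from a small query space (their Theorem 5). Their proof takes as given the analyses of two boosting schemes of Freund (1990; 1992), simulates each with statistical queries, and runs one inside the other.

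A booster suitable for this theorem must finish in $O(\gamma^{-2}\log\frac1\varepsilon)$ rounds. It must also be *smooth*, never raising the probability of an example by a factor much above $1/\varepsilon$. AdaBoost (Freund and Schapire, 1997) has only the first property. MadaBoost (Domingo and Watanabe, 2000) and SmoothBoost (Servedio, 2003) have the second, but their round bounds are polynomial in $1/\varepsilon$.

The simplest earlier booster we know with both properties, and the closest to ours, is that of Kale (2007) and Barak, Hardt and Kale (2009). It follows each multiplicative update by a Bregman projection onto the dense measures. Its analysis uses a relative entropy regret bound, Bregman's Pythagorean inequality, and a lemma identifying the projection as a capped rescaling. When the distribution is known only through estimates, it also needs a search for the scaling factor and an analysis of inexact projections. The later variants of Bun, Carmosino and Sorrell (2020) and Abbas, Chen, Nguyen and de Wolf (2025) project more lazily, but still project.

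We replace all of these steps by two telescoping calculations on one quantity, the weight discarded by the cap. Our booster makes no attempt to keep its weights dense. When their mean is too small, it skips a round, and a small fixed drift raises the weights. The only outside result used to prove the two theorems is Sauer's lemma, and it is needed only for the VC-dimension bound.

The parts of the algorithm have precedents. Capped weights appear in MadaBoost and SmoothBoost, and the latter has a drift term. Kale starts the weights at $\varepsilon$ and caps them after each update. Skipping a round of low mean weight is Freund's idea; he inserts a coin flip where we abstain. Answering a query by a ratio of estimates is the method of Aslam and Decatur, and splitting a real-valued query into binary digits is folklore. Our contribution is the combination of these parts and its analysis by overflow.

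Section 2 fixes the models. Section 3 presents the booster and bounds its error, and Section 4 implements it with statistical queries. Sections 5 and 6 give the general bounds for SQ learning and for PAC learning with noise, and Section 7 concludes. The query space is counted in the appendix.

## 2 Learning Models

### 2.1 The Statistical Query Model

We write labels as $\pm1$. An unknown target $f:X\to\{-1,1\}$ belongs to a known class $\mathcal F$, and $D$ is an unknown distribution on $X$. The *error* of a hypothesis $h$ is $\Pr_D[h(x)\ne f(x)]$. For a function $\phi(x,l)$ of labelled examples, $\mathrm E_D[\phi]$ denotes the mean of $\phi(x,f(x))$ for $x$ drawn from $D$.

A *statistical query* consists of a Boolean function $\chi:X\times\{-1,1\}\to\{0,1\}$ and an additive error $\tau\in(0,1]$. The oracle $STAT(f,D)$ may answer with any number within $\tau$ of $\mathrm E_D[\chi]$. The *query complexity* of an algorithm is the largest number of queries it makes, its *tolerance* is the smallest $\tau$ it uses, and its *query space* is the set of all $\chi$ it may use.

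A *weak* learner with advantage $\gamma\in(0,\frac12]$ achieves error at most $\frac12-\gamma$ for every $f\in\mathcal F$, every $D$ and all legal oracle answers. A *strong* learner achieves error at most $\varepsilon$ for any given $\varepsilon$; we may assume $\varepsilon\le\frac14$. As in Aslam and Decatur (1998), learners are deterministic. A learner is *efficient* if its running time, its inverse tolerance, and the time to evaluate its queries and hypotheses are polynomial in the instance length, the size of $f$ and $1/\varepsilon$. For an efficient weak learner, $1/\gamma$ is polynomial as well.

### 2.2 The Classification Noise Model

Here the learner receives independent examples $\langle x,f(x)\rangle$ with $x$ drawn from $D$, but each label is flipped independently with probability $\eta$. Given $\varepsilon$, $\delta$ and a bound $\eta_b$ with $\eta\le\eta_b<\frac12$, it must achieve error at most $\varepsilon$ with probability at least $1-\delta$. This model is used only in Section 6.

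## 3 Boosting with Overflow

Decreasing $\gamma$ and $\varepsilon$ by factors less than 2, we may assume that both are powers of $\frac12$. Writing $\lg$ for the base 2 logarithm, set

$$\kappa=\frac{\varepsilon}{32},\qquad L=\lg\frac1\kappa,\qquad T=\frac{4L}{\gamma^2}.$$

The booster maintains a weight $w_t(x,l)\in(0,1]$ on each labelled example, starting from $w_1\equiv\kappa$. Round $t$, for $t=1,\dots,T$, is as follows:

1. Obtain a hypothesis $h_t:X\to\{-1,1\}$, or abstain by taking $h_t\equiv0$.
2. Let $m_t(x,l)=1+\gamma^2-\gamma\, l\,h_t(x)$, which is positive.
3. Let $v_t$ be $w_tm_t$ rounded up to a multiple of $\kappa\gamma^2$.
4. Let $w_{t+1}=\min\{1,v_t\}$.

The output is the majority vote $\operatorname{sign}(\sum_t h_t)$, with ties broken arbitrarily. The rounding serves only to keep the binary expansions of the weights short.

Call round $t$ *valid* if one of the following holds:

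(a) $\mathrm E_D[w_t\,l\,h_t]\ge\gamma\,\mathrm E_D[w_t]$;

(b) $h_t\equiv0$ and $\mathrm E_D[w_t]\le2\kappa$.

**Lemma 1** *If every round is valid, then the majority vote has error at most $\varepsilon$.*

**Proof:** Let $s_t=v_t-w_{t+1}\ge0$ be the *overflow* in round $t$, and let $S=\sum_{t=1}^T s_t$.

We first add the updates. The quantity

$$\mathrm E_D[w_tm_t-w_t]=\gamma^2\,\mathrm E_D[w_t]-\gamma\,\mathrm E_D[w_t\,l\,h_t]$$

is at most $0$ in case (a) and at most $2\kappa\gamma^2$ in case (b). Rounding contributes at most $\kappa\gamma^2$, so $\mathrm E_D[v_t-w_t]\le3\kappa\gamma^2$. Since $S=w_1-w_{T+1}+\sum_t(v_t-w_t)$,

$$\mathrm E_D[S]\le\kappa+3\kappa\gamma^2T\le13\kappa L. \tag{1}$$

We next multiply the updates. Overflow occurs only when $w_{t+1}=1$, so

$$w_tm_t\le v_t=w_{t+1}(1+s_t)\le w_{t+1}e^{s_t}.$$

Taking the product over $t$, and using $w_1=2^{-L}$ and $w_{T+1}\le1$, we obtain

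$$e^S\ge2^{-L}\prod_{t=1}^T m_t. \tag{2}$$

Consider an example which the vote misclassifies. Each round that votes correctly on it can be paired with a distinct round that votes incorrectly. The two factors $m_t$ of a pair have product $(1+\gamma^2)^2-\gamma^2\ge1+\gamma^2$. An unpaired round errs or abstains, so its factor is also at least $1+\gamma^2$. The pairs and the unpaired rounds together number at least $T/2$. As $1+z\ge2^z$ for $z\in[0,1]$,

$$\prod_{t=1}^T m_t\ge2^{\gamma^2T/2}=2^{2L}.$$

By (2), every misclassified example therefore has $S\ge L\ln2\ge L/2$. By (1) and Markov's inequality, such examples have probability at most $26\kappa<\varepsilon$. $\square$

## 4 Boosting in the Statistical Query Model

Fix a weak SQ learner with advantage $\gamma$, query complexity at most $N_0$, tolerance at least $\tau_0$, query space $\mathcal Q_0$ and hypothesis class $\mathcal H_0$. We may assume that $N_0\ge1$ and $|\mathcal H_0|\ge2$. Otherwise the learner always outputs the same hypothesis, which must equal $f$ because $D$ can be any point mass. We show how to carry out a valid round, and then total the cost.

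### 4.1 Simulating One Round

Let $b=\lg\frac1{\kappa\gamma^2}$. Each value of $w_t$ is a multiple of $2^{-b}$ in $(0,1]$, so we may write $w_t=\sum_{j=0}^b2^{-j}\beta_{t,j}$, where $\beta_{t,j}(x,l)\in\{0,1\}$ is the $j$th binary digit of $w_t(x,l)$. For any Boolean $\chi$,

$$\mathrm E_D[w_t\chi]=\sum_{j=0}^b2^{-j}\,\mathrm E_D[\chi\wedge\beta_{t,j}]. \tag{3}$$

The coefficients sum to less than 2. Thus $b+1$ queries to $STAT(f,D)$, each with additive error $\tau_0\kappa/4$, determine $\mathrm E_D[w_t\chi]$ to within $\tau_0\kappa/2$.

We begin round $t$ by applying (3) with $\chi\equiv1$ to obtain an estimate $\hat\mu$ of $\mu=\mathrm E_D[w_t]>0$. If $\hat\mu<\kappa$, we abstain. In this case $\mu\le2\kappa$, so (b) holds.

If $\hat\mu\ge\kappa$, we run the weak learner on the distribution $D_t$ which has density $w_t(x,f(x))/\mu$ with respect to $D$. Suppose that it asks a query $\chi$, whose true value is $p=\mathrm E_{D_t}[\chi]\in[0,1]$. We use (3) to obtain an estimate $\hat\nu$ of $\mathrm E_D[w_t\chi]=p\mu$, and we answer $\hat\nu/\hat\mu$, truncated to $[0,1]$. This answer is within $\tau_0$ of $p$, because

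$$|\hat\nu-p\hat\mu|\le|\hat\nu-p\mu|+p\,|\mu-\hat\mu|\le\tau_0\kappa\le\tau_0\hat\mu.$$

The weak learner therefore returns a hypothesis $h_t$ with error at most $\frac12-\gamma$ under $D_t$. Equivalently, $\mathrm E_D[w_t\,l\,h_t]\ge2\gamma\mu$, so (a) holds.

### 4.2 The Complexity of Boosting

Every round is valid, so by Lemma 1 the output has error at most $\varepsilon$. The algorithm makes at most $T(b+1)(N_0+1)$ queries, each with additive error $\tau_0\varepsilon/128$.

The weights need not be stored. To evaluate a query at $(x,l)$, one evaluates $\chi$ and $h_1,\dots,h_{t-1}$ and replays Steps 2–4 on numbers of $O(b)$ bits. Efficiency is therefore preserved.

In Section A of the appendix we show that the query space $\mathcal Q_B$ of the algorithm satisfies

$$|\mathcal Q_B|\le|\mathcal Q_0|\,(4|\mathcal H_0|)^T,\qquad VC(\mathcal Q_B)=O\big(VC(\mathcal Q_0)+VC(\mathcal H_0)\,T\log T\big). \tag{4}$$

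Substituting the values of $T$ and $b$ gives the boosting theorem.

**Theorem 1** *Suppose that $\mathcal F$ has a weak SQ learner with parameters $\gamma$, $N_0$, $\tau_0$, $\mathcal Q_0$ and $\mathcal H_0$ as above, and let $k=\gamma^{-2}\lg\frac1\varepsilon$. Then $\mathcal F$ has a strong SQ learner with query complexity $O(N_0\,k\log\frac1{\gamma\varepsilon})$ and tolerance $\Omega(\tau_0\varepsilon)$. Its query space satisfies*

$$\log|\mathcal Q_B|=O(\log|\mathcal Q_0|+k\log|\mathcal H_0|)$$

*if $\mathcal Q_0$ and $\mathcal H_0$ are finite, and*

$$VC(\mathcal Q_B)=O\big(VC(\mathcal Q_0)+VC(\mathcal H_0)\,k\log k\big)$$

*if they have finite VC-dimension. It outputs a majority of $O(k)$ hypotheses from $\mathcal H_0$, and it is efficient if the weak learner is.*

Since $\lg\frac1{\gamma\varepsilon}=O(k)$, this contains Theorem 4 of Aslam and Decatur (1998), which gives $O(N_0k^2)$ queries, tolerance $\Omega(\tau_0\varepsilon/\log\frac1\varepsilon)$ and the same query space bounds. It contains their Theorems 2 and 3 as well.

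## 5 General Bounds on Statistical Query Learning

A strong learner run with accuracy parameter $\frac14$ is a weak learner with $\gamma=\frac14$, and its complexity no longer depends on $\varepsilon$. Applying Theorem 1 to it, with $k=16\lg\frac1\varepsilon$, gives the general bounds.

**Theorem 2** *Let $\mathcal F$ be SQ learnable by an algorithm which, at accuracy $\frac14$, has query complexity at most $N_0$, tolerance at least $\tau_0$, query space $\mathcal Q_0$ and hypothesis class $\mathcal H_0$. Then $\mathcal F$ is SQ learnable with $O(N_0\log^2\frac1\varepsilon)$ queries and tolerance $\Omega(\tau_0\varepsilon)$. The query space satisfies*

$$\log|\mathcal Q_B|=O\big(\log|\mathcal Q_0|+\log\tfrac1\varepsilon\,\log|\mathcal H_0|\big)$$

*if $\mathcal Q_0$ and $\mathcal H_0$ are finite, and*

$$VC(\mathcal Q_B)=O\big(VC(\mathcal Q_0)+VC(\mathcal H_0)\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\big)$$

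*if they have finite VC-dimension. The new algorithm is efficient if the original one is.*

This is Theorem 5 of Aslam and Decatur (1998), with the tolerance larger by a factor of $\log\frac1\varepsilon$. The linear dependence on $\varepsilon$ is optimal, since additive error $O(\varepsilon)$ is necessary in general (Kearns, 1993).

## 6 General Bounds on Learning with Classification Noise

The consequences for noise follow from the same simulation theorem as in the original paper, which we quote. Aslam and Decatur (1994), improving on Kearns (1993), show that an efficient SQ learner with tolerance at least $\tau$ and query space $\mathcal Q$ yields an efficient learner in the classification noise model. With $\rho=1-2\eta_b$, the number of examples needed is

$$O\Big(\frac1{\tau^2\rho^2}\log\frac{|\mathcal Q|}\delta+\frac1{\varepsilon\rho^2}\log\log\frac1\rho\Big)\quad\text{or}\quad O\Big(\frac1{\tau^2\rho^2}\Big(VC(\mathcal Q)\log\frac1{\tau\rho}+\log\frac1\delta\Big)\Big),$$

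when $\mathcal Q$ is finite or has finite VC-dimension, respectively. Substituting the bounds of Theorem 2 gives the following.

**Corollary 1** *If the algorithm in the hypothesis of Theorem 2 is efficient, then $\mathcal F$ is efficiently learnable with classification noise from*

$$O\left(\frac{\log|\mathcal Q_0|+\log\frac1\varepsilon\log|\mathcal H_0|+\log\frac1\delta}{\tau_0^2\varepsilon^2\rho^2}+\frac1{\varepsilon\rho^2}\log\log\frac1\rho\right)$$

*examples if $\mathcal Q_0$ and $\mathcal H_0$ are finite, and from*

$$O\left(\frac{\big(VC(\mathcal Q_0)+VC(\mathcal H_0)\log\frac1\varepsilon\log\log\frac1\varepsilon\big)\log\frac1{\tau_0\varepsilon\rho}+\log\frac1\delta}{\tau_0^2\varepsilon^2\rho^2}\right)$$

*examples if they have finite VC-dimension.*

The leading terms are smaller by a factor of $\log^2\frac1\varepsilon$ than those in Theorem 7 of Aslam and Decatur (1998).

## 7 Discussion

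The original proof nests two boosters because its first scheme has tolerance quadratic in $\varepsilon$, while its second has tolerance proportional to $\gamma$. One loop suffices here because an abstention adds only $O(\varepsilon\gamma^2)$ to the mean weight. Even $T$ abstentions add only $O(\varepsilon\log\frac1\varepsilon)$, whereas a misclassified example must overflow by $\Omega(\log\frac1\varepsilon)$. The threshold for abstaining can thus be a constant multiple of $\varepsilon$, whatever the value of $\gamma$.

We have not revisited the lower bounds of Aslam and Decatur, which do not involve boosting. They show that $\Omega(\log\frac1\varepsilon)$ queries can be necessary. In our proof, the second logarithm in the upper bound comes entirely from the binary expansion (3), and it disappears if $[0,1]$-valued queries are allowed. Our argument does not decide whether it is needed for Boolean queries.

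## Appendix

## A The Query Space Complexity of Boosting

We prove the two bounds in (4) by the standard count for composed classes, as in Blumer *et al.* (1989) and Aslam and Decatur (1998).

### A.1 The Size of the Query Space

Every query has the form $\chi\wedge\beta_{t,j}$. It is determined by the indices $t$ and $j$, a function $\chi\in\mathcal Q_0\cup\{1\}$, and hypotheses $h_1,\dots,h_{t-1}\in\mathcal H_0\cup\{0\}$. No numerical oracle answer enters its definition. Since $b+1\le2L+\gamma^{-2}\le T$ and $T\ge4$, there are at most $T^2\le2^T$ choices of $(t,j)$. Hence

$$|\mathcal Q_B|\le2^T(|\mathcal Q_0|+1)(|\mathcal H_0|+1)^{T-1}\le|\mathcal Q_0|\,(4|\mathcal H_0|)^T.$$

### A.2 The VC-Dimension of the Query Space

For a class $\mathcal G$ of two-valued functions, let $\Pi_{\mathcal G}(n)$ be the largest number of distinct restrictions of its members to a set of at most $n$ points. Then $VC(\mathcal G)$ is the largest $n$ with $\Pi_{\mathcal G}(n)=2^n$. Sauer's lemma (Sauer, 1972) states that $\Pi_{\mathcal G}(n)\le\sum_{i=0}^{r}\binom ni$ when $VC(\mathcal G)=r$. For any $\lambda\in(0,1]$, the binomial theorem then gives

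$$\Pi_{\mathcal G}(n)\le\lambda^{-r}(1+\lambda)^n\le\lambda^{-r}e^{\lambda n}. \tag{5}$$

Given $t$ and $j$, the value of $\chi\wedge\beta_{t,j}$ at $(x,l)$ depends only on $l$, $\chi(x,l)$ and $h_1(x),\dots,h_{t-1}(x)$. The count of Section A.1 therefore applies to restrictions, giving

$$\Pi_{\mathcal Q_B}(n)\le\Pi_{\mathcal Q_0}(n)\,\big(4\,\Pi_{\mathcal H_0}(n)\big)^T.$$

Let $q=VC(\mathcal Q_0)$ and $d=VC(\mathcal H_0)$, and note that $d\ge1$ because $|\mathcal H_0|\ge2$. Apply (5) to $\mathcal Q_0$ with $\lambda=\frac14$ and to $\mathcal H_0$ with $\lambda=\frac1{4T}$. If $\Pi_{\mathcal Q_B}(n)=2^n$, then

$$2^n\le4^{q+T}(4T)^{dT}e^{n/2}.$$

Since $e^{1/2}<2^{3/4}$, taking logarithms yields

$$n\le8q+8T+4dT\lg(4T)=O(q+dT\log T).$$

This completes the proof of (4). $\square$
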